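# Greedy Sampling Without Safeguards: Consistency and Optimal Regret of the Least-Squares Self-Tuning Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear stochastic system with unknown coefficients whose output must be held at a target. The certainty-equivalence rule refits all coefficients by least squares after each observation and applies the input that the fit declares optimal. This rule divides by an estimate of the input gain, a parameter that the optimal closed loop does not identify. Existing guarantees therefore assume a known gain, alter its estimate, require external excitation, or exclude an unspecified null set of systems. This paper shows that none of these is needed. For every minimum-phase system whose optimal feedback is identifiable, with one or several inputs, the unmodified rule is almost surely stable and estimates *all* coefficients consistently. Its regret has the same logarithmic constant as when the gain is known, and the gain estimate is asymptotically normal at the rate $(\log N)^{-1/2}$. The proofs track the *conditional* estimation cost along the realized sampling path, a quantity also used in active sequential estimation.

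## 1 Introduction

### 1.1 Overview

Consider the system
$$y_{t+1}=ay_t+bu_t+w_{t+1},$$
where $w_t$ is white noise and the input $u_t$ should keep the output small. If $a$ and $b$ are known, the best input is $-(a/b)y_t$. Otherwise, the obvious choice is $-(a_t/b_t)y_t$, where $(a_t,b_t)$ is the current least-squares estimate.

This rule faces two obstacles. First, nothing keeps $b_t$ away from zero, so a single input can be arbitrarily large. Second, under a fixed feedback $u_t=ky_t$, the data reveal only $a+bk$. Hence, the better the rule performs, the less it learns about the number by which it divides.

Mukherjee, Tajer, Chen, and Das [1] study a similar tension in active sampling. They evaluate a procedure through its conditional estimation cost, that is, the posterior risk given the experiments actually performed. They find that a greedy plug-in rule is asymptotically optimal for a parameter shared by all experiments. They also find that it can fail for private parameters, whose conditional costs stop decreasing once the rule settles on one experiment.

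In regulation, $a/b$ plays the shared role and $b$ is the neglected parameter. The outcome is different here, because the experiments form a continuum. The conditional cost of the chosen input is of order $1/t$, and it is paid as a deviation from the optimal input. These deviations accumulate to information of order $\log t$ about $b$. We show that this is enough to remove both obstacles.

### 1.2 Related Literature

**Self-Tuning Regulation.** Åström and Wittenmark [2] introduced the least-squares self-tuning regulator, with the leading input coefficient fixed in advance. If all coefficients are estimated by a stochastic gradient method, the estimates converge to a random multiple of the true vector [3]. For least squares, Kumar [4] proved stability and self-tuning by a Bayesian embedding. That argument requires Gaussian noise and excludes an unspecified Lebesgue-null set of parameters. Such exceptional sets can be nonempty in adaptive least squares [5].

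Guo and Chen [6] proved stability and optimality at every parameter, provided that the gain is known or its estimate is pushed away from zero. Guo [7] obtained exact logarithmic regret laws for regulation with a known gain and for tracking sufficiently rich reference signals. For scalar systems of orders $(p,q)$ and noise variance $\sigma^2$, Lai [8] established the Bayesian regret lower bound $(p+q-1)\sigma^2\log N$. Lai and Wei [9] attained this constant with an unknown gain by inserting probing inputs. To our knowledge, whether the unmodified regulator is stable at every parameter, and whether it attains this constant, have remained open.

**Plug-in Designs for Estimation.** Anderson and Taylor [10] proposed the same rule for static regression and conjectured its consistency and efficiency. Lai and Robbins [11] showed that the version with clipped inputs can get stuck at an endpoint, and that known bounds on the slope restore efficiency. They also discovered that a scalar stochastic approximation design can identify the slope from only logarithmic information [12]. This is the closest precedent for our consistency result. Wei's multivariate procedure [13] estimates the Jacobian from deliberately perturbed inputs. Related plug-in rules are analyzed in [14] and [15] for generalized linear and item response models, and in [16] for finitely many experiments.

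**Least Squares under Feedback.** Lai and Wei [17] proved consistency when the information matrix satisfies $\log\lambda_{\max}=o(\lambda_{\min})$. They also gave an inconsistent example in which the two sides have the same order. Our closed loop lies exactly on this boundary. We use their quadratic-form recursion, and the observation from [18] and [7] that a sharper bound on this form yields an exact logarithmic law.

### 1.3 Contributions

- **Sampling rule.** The unmodified rule is stable at every parameter satisfying our assumptions, for martingale noise with slightly more than two moments. In the scalar case, its regret is almost surely asymptotic to $(p+q-1)\sigma^2\log N$, although $p+q$ coefficients are estimated.
- **Estimator.** The estimates converge to the true coefficients themselves, and we find their joint limit law. This also gives the conclusions conjectured in [10] for the unclipped rule, in every dimension.
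- **Stopping rule.** Greedy sampling meets every tolerance on the conditional cost of the gain in finite time. We determine the exact exponential order of this time.

Two steps in the analysis are new. One bounds the number of very large control errors by a constant, regardless of their size. The other measures time by the accumulated conditional cost, and shows that the information about the gain grows linearly on this clock.

## 2 Regulation Model

Consider the system
$$y_{t+1}=\Gamma\psi_t+Bu_t+w_{t+1},\qquad t\ge0, \tag{1}$$
with output $y_t\in\mathbb R^d$, input $u_t\in\mathbb R^d$, and observed regressor $\psi_t\in\mathbb R^m$, $m\ge1$. All processes are adapted to a filtration $(\mathcal F_t)$. The matrix $\Theta\triangleq[\Gamma,\ B]$ is fixed and unknown, and $B$ is nonsingular. Set $n\triangleq m+d$ and $\phi_t\triangleq(\psi_t,u_t)\in\mathbb R^n$.

The optimal input is $K\psi_t$, where $K\triangleq-B^{-1}\Gamma$. The *control error* is
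$$e_t\triangleq\Theta\phi_t=y_{t+1}-w_{t+1}.$$
It affects later regressors through
$$\psi_{t+1}=F\psi_t+He_t+\nu_{t+1}, \tag{2}$$
where $F$ and $H$ are constant matrices and $(\nu_t)$ is adapted. The controller does not know $F$ or $H$. The *ideal regressor* is defined by $\psi^0_0=\psi_0$ and $\psi^0_{t+1}=F\psi^0_t+\nu_{t+1}$. Section 5 puts the classical models in this form.

## 3 Problem Statement

### 3.1 Figures of Merit

We study the estimation error and the regret
$$R_N\triangleq\sum_{t<N}\|e_t\|^2 .$$
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 3.2 Technical Assumptions

- **A₁:** $\mathbb E[w_{t+1}\mid\mathcal F_t]=0$ and $\mathbb E[w_{t+1}w_{t+1}^\top\mid\mathcal F_t]=\Omega\succ0$. For some $r\in(2,4]$, $\mathbb E[\|w_{t+1}\|^r\mid\mathcal F_t]$ is bounded by a constant.
- **A₂:** The spectral radius of $F$ is less than one.
- **A₃:** Almost surely, $N^{-1}\sum_{t<N}\psi^0_t\psi_t^{0\top}\to\Psi$ for a nonrandom $\Psi\succ0$, and $\|\psi^0_t\|^2=O(t^\kappa)$ for some $\kappa\in(0,1)$.
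- **A₄:** The conditional law of $w_{t+1}$ given $\mathcal F_t$ assigns no mass to any affine hyperplane.

A₂ is the minimum-phase condition. A₃ says that $K$ would be identifiable under optimal control if $B$ were known. It supplies no excitation for $B$, since the ideal vectors $(\psi^0_t,K\psi^0_t)$ span only $m$ of the $n$ dimensions. A₄ serves only to make the rule well defined.

## 4 Greedy Sampling with an Unknown Gain

### 4.1 Least-Squares Estimator

Start from any $S_0\succ0$ and any $\Theta_0=[\Gamma_0,\ B_0]$ with $B_0$ nonsingular. Update $\Theta_t=[\Gamma_t,\ B_t]$ by
$$S_{t+1}=S_t+\phi_t\phi_t^\top,\qquad \Theta_{t+1}=\Theta_t+(y_{t+1}-\Theta_t\phi_t)\phi_t^\top S_{t+1}^{-1}. \tag{3}$$

### 4.2 Sampling Rule

The input makes the predicted output $\Theta_t\phi_t$ equal to zero:
$$u_t=K_t\psi_t,\qquad K_t\triangleq-B_t^{-1}\Gamma_t. \tag{4}$$
By (3), $\det B_{t+1}$ is an affine function of $y_{t+1}$ with $\mathcal F_t$-measurable coefficients, and it equals $\det B_t$ at $y_{t+1}=0$. Hence A₄ makes every $B_t$ nonsingular almost surely (cf. [19]).

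### 4.3 Conditional Costs and Stopping Rule

Under Gaussian noise and the conjugate Gaussian prior, $\Theta_t$ is the posterior mean. The conditional quadratic costs, in the sense of [1], of estimating $\Theta\phi_t$ and $B$ are then
$$\mathsf C_t=\operatorname{tr}(\Omega)\,h_t,\quad h_t\triangleq\phi_t^\top S_t^{-1}\phi_t,\qquad\text{and}\qquad \mathsf D_t=\operatorname{tr}(\Omega)\operatorname{tr}\big([S_t^{-1}]_{uu}\big),$$
where $[\cdot]_{uu}$ denotes the lower right $d\times d$ block. We use these quantities only as statistics of the path, and assume neither a prior nor Gaussian noise. For a tolerance $\beta>0$, define
$$T_\beta\triangleq\inf\{t:\mathsf D_t\le\beta\}.$$

### 4.4 Performance Guarantees

The following theorems concern the procedure (3)–(4) under A₁–A₄.

**Theorem 1 (Consistency).** *Almost surely, $\Theta_t\to\Theta$.*

*Proof.* See Appendix B. ∎

**Theorem 2 (Achievability).** *Almost surely, $\sum_{t<N}(\|y_{t+1}\|^2+\|u_t\|^2)=O(N)$ and*
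$$\frac1{\log N}\sum_{t<N}e_te_t^\top\to m\,\Omega .$$
*In particular, $R_N\sim m\operatorname{tr}(\Omega)\log N$.*

*Proof.* See Appendix C. ∎

Thus, the $d^2$ unknown entries of $B$ contribute nothing to the leading term of the regret.

**Theorem 3 (Limit law).** *Let $Z_1\in\mathbb R^{d\times m}$ and $Z_2\in\mathbb R^{d\times d}$ be independent matrices with independent standard normal entries. Jointly in distribution,*
$$\sqrt N\,(K_N-K)\Rightarrow B^{-1}\Omega^{1/2}Z_1\Psi^{-1/2},\qquad \sqrt{m\log N}\,(B_NB^{-1}-I)\Rightarrow\Omega^{1/2}Z_2\Omega^{-1/2}.$$

*Proof.* See Appendix D. ∎

**Theorem 4 (Sample complexity).** *Almost surely, $T_\beta<\infty$ for every $\beta>0$, and*
$$\lim_{\beta\to0}\ \beta\log T_\beta=\frac1m\operatorname{tr}(\Omega)\operatorname{tr}(B^\top\Omega^{-1}B).$$

*Proof.* See Appendix D. ∎

## 5 Examples

### 5.1 The Self-Tuning Regulator

For $p,q\ge1$, consider the scalar system
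$$y_{t+1}=\sum_{i=1}^pa_iy_{t+1-i}+\sum_{i=1}^qb_iu_{t+1-i}+w_{t+1},$$
whose noise has variance $\sigma^2$ and satisfies A₁ and A₄. Put $a(z)=\sum_i a_iz^{i-1}$ and $b(z)=\sum_i b_iz^{i-1}$. Assume, as is usual for logarithmic regret laws, that $b$ has no zero in $|z|\le1$, that $a$ and $b$ are coprime, and that $|a_p|+|b_q|>0$.

Appendix E verifies A₂ and A₃ with $m=p+q-1$. Therefore all $p+q$ estimates are strongly consistent, and
$$\frac{R_N}{\log N}\to(p+q-1)\sigma^2\ \ \text{a.s.},\qquad \sqrt{(p+q-1)\log N}\,\Big(\frac{\hat b_{1,N}}{b_1}-1\Big)\Rightarrow\mathcal N(0,1).$$
Not even the sign of $b_1$ needs to be known. The theorems also cover matrix coefficients when $\det b(z)\neq0$ on $|z|\le1$ and the ideal regressor has a nonsingular stationary covariance.

### 5.2 Multiperiod Control

Let $\psi_t\equiv1$, so that $m=1$ and $F=H=0$. Then (3)–(4) is the unclipped Anderson–Taylor rule for finding the root $u^*$ of $\Gamma+Bu=0$ in $\mathbb R^d$. A nonzero target is absorbed into $\Gamma$. Almost surely, $u_t\to u^*$, $B_t\to B$, and $R_N\sim\operatorname{tr}(\Omega)\log N$. Moreover,
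$$\sqrt N(u_N-u^*)\Rightarrow\mathcal N(0,B^{-1}\Omega B^{-\top}).$$

## 6 Conclusions

We have shown that the errors of the greedy least-squares regulator supply all the exploration it needs, at no first-order cost in regret. The guarantees are almost sure or distributional. They do not bound the expected regret, since $B_t^{-1}$ need not be integrable. Colored noise and overparameterized models that violate A₃ are not covered.

## Appendix A: Useful Lemmas

**Coordinates.** Let $P=\begin{bmatrix}I&0\\ \Gamma&B\end{bmatrix}$. In Appendices A–D, we replace $\phi_t,S_t,\Theta_t,\Theta$ by $P\phi_t$, $PS_tP^\top$, $\Theta_tP^{-1}$, $\Theta P^{-1}$. This preserves (3) and $h_t$, and gives
$$\phi_t=(\psi_t,e_t),\qquad \Theta_t-\Theta=[B_t(K-K_t),\ B_tB^{-1}-I],\qquad e_t=-(\Theta_t-\Theta)\phi_t. \tag{5}$$
Let $\Pi=\operatorname{diag}(I_m,0)$ and $\phi^0_t=(\psi_t^0,0)$. Sequences vanish at negative times. Positive constants $c,C$ may change from line to line. In Appendices B–D they may also depend on the sample path, but never on time.

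For $G\succeq0$, define
$$h_t(G)=\phi_t^\top(S_t+G)^{-1}\phi_t,\qquad \chi(h)=\frac h{1+h},\qquad \tau_N=1+\sum_{t<N}\chi(h_t).$$
Here $h_t(G)$ is the normalized conditional cost of an observer with additional prior precision $G$, and $\tau_N$ is our clock. Also define
$$M_t=S_t(\Theta_t-\Theta)^\top=M_0+\sum_{i<t}\phi_iw_{i+1}^\top,\qquad E_t=M_t^\top S_t^{-1}M_t.$$
By (5) and the Cauchy–Schwarz inequality,
$$\|e_t\|^2\le h_t\operatorname{tr}E_t. \tag{6}$$

We need two standard facts. First, for $A\succ0$, $h=\phi^\top A^{-1}\phi$, and $a=M^\top A^{-1}\phi$, the Sherman–Morrison formula gives
$$(M+\phi w^\top)^\top(A+\phi\phi^\top)^{-1}(M+\phi w^\top)-M^\top A^{-1}M=\frac{-aa^\top+aw^\top+wa^\top+h\,ww^\top}{1+h}\preceq ww^\top. \tag{7}$$
Second, let $d_t$ be martingale differences with bounded conditional moments of order $s\in(1,2]$. Let $g_t,v_t$ be $\mathcal F_t$-measurable with $|g_t|^s\le v_t$. Then
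$$\sum_{t<N}g_td_{t+1}=O(1)+o\Big(\sum_{t<N}v_t\Big)\quad\text{a.s.} \tag{8}$$
Indeed, the terms $g_td_{t+1}/(1+\sum_{i\le t}v_i)$ have summable conditional $s$-th moments. Their series therefore converges by Chow's theorem [20, Theorem 2.17], and summation by parts gives (8).

**Lemma 1** (cf. [17, 18]). *Almost surely,*
$$E_N+\sum_{t<N}\frac{e_te_t^\top}{1+h_t}=\tau_N\Omega+o(\tau_N)+O(1).$$

*Proof.* Sum (7) with $a=-e_t$. By (8) with $s=r/2$, the terms $\chi(h_t)w_{t+1}w_{t+1}^\top$ sum to $\tau_N\Omega+o(\tau_N)+O(1)$. By (8) with $s=2$, the cross terms sum to $O(1)+o(\sum_{t<N}\|e_t\|^2/(1+h_t))$. Taking traces shows that the last sum is $O(\tau_N)$, and the claim follows. ∎

**Lemma 2.** *Let $s$ be a stopping time, let $G\succeq0$ be $\mathcal F_s$-measurable, and let $\ell\ge1$. Put*
$$U_t=\Big\|(S_t+G)^{-1/2}\sum_{s\le i<t}\phi_iw_{i+1}^\top\Big\|^2 .$$
*Then, with $C$ depending only on the constants in A₁,*
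$$\mathbb P\Big\{\exists\,t\ge s:\ \sum_{s\le i<t}\chi(h_i(G))\le\ell,\ \ U_t>(\operatorname{tr}\Omega+2)\ell\Big\}\le C\ell^{1-r/2}.$$

*Proof.* Write $\bar h_i=h_i(G)$. Let $I_i$ indicate that $i\ge s$ and $\sum_{s\le j\le i}\chi(\bar h_j)\le\ell$. This event is in $\mathcal F_i$. By (7), the nonnegative stopped process $\sum_{i<t}I_i(U_{i+1}-U_i)$ equals
$$-\sum_{i<t}\frac{I_i\|a_i\|^2}{1+\bar h_i}+2\sum_{i<t}\frac{I_i\,a_i^\top w_{i+1}}{1+\bar h_i}+\sum_{i<t}I_i\chi(\bar h_i)\|w_{i+1}\|^2,$$
with $a_i$ being $\mathcal F_i$-measurable. Since $\|a_i\|^2/(1+\bar h_i)\le U_i\le\sum_{j\le i}\|w_j\|^2$, the middle sum is a square-integrable martingale.

Taking expectations gives $\mathbb E\sum_i I_i\|a_i\|^2/(1+\bar h_i)\le\ell\operatorname{tr}\Omega$. The middle term thus has second moment at most $C\ell$. By Doob's inequality, it ever exceeds $\ell$ with probability at most $C/\ell$.

For a martingale, the absolute moment of order $r/2\in(1,2]$ is at most twice the sum of those of its increments [21]. Hence $\sum_{i<t}I_i\chi(\bar h_i)(\|w_{i+1}\|^2-\operatorname{tr}\Omega)$ has such a moment at most $C\ell$. It ever exceeds $\ell$ with probability at most $C\ell^{1-r/2}$. Outside these two events, the stopped process is at most $(\operatorname{tr}\Omega+2)\ell$. ∎

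The remaining lemmas are deterministic. The first limits how much prior knowledge can reduce the conditional costs.

**Lemma 3.** *For any sequence $(\phi_i)$, any $0\preceq G\preceq G'$, and any $s\le t$,*
$$\sum_{s\le i<t}\log\frac{1+h_i(G)}{1+h_i(G')}\le\log\frac{\det(S_s+G')}{\det(S_s+G)} .$$
*Each summand is at least $\chi(h_i(G))-\chi(h_i(G'))\ge0$.*

*Proof.* We have $1+h_i(G)=\det(S_{i+1}+G)/\det(S_i+G)$. The sum telescopes, and $\det(S_t+G)\le\det(S_t+G')$. The second claim holds because $\log(1+h)-\chi(h)$ is nondecreasing. ∎

Next, we filter out the memory of (2), a device used in [22]. Write $f(z)=\det(I-zF)=\sum_{j=0}^mf_jz^j$, so that $f_0=1$, and define
$$\zeta_t=\sum_jf_j\phi_{t-j},\qquad \zeta^0_t=\sum_jf_j\phi^0_{t-j},\qquad \xi_t=\zeta_t-\zeta_t^0 .$$
We have $\psi_t-\psi_t^0=\sum_{j\ge1}F^{j-1}He_{t-j}$, and $f(z)(I-zF)^{-1}$ is a polynomial of degree less than $m$. Thus $\xi_t$ is a fixed linear function of $e_{t-m},\dots,e_t$, and
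$$\|\xi_t\|^2\le C\sum_{j=0}^m\|e_{t-j}\|^2. \tag{9}$$
By A₂, both $f$ and $1/f$ have absolutely summable coefficients. Young's inequality then gives
$$c\sum_{i<t}\phi_i\phi_i^\top\preceq\sum_{i<t}\zeta_i\zeta_i^\top\preceq C\sum_{i<t}\phi_i\phi_i^\top, \tag{10}$$
and the same holds for $\phi^0$ and $\zeta^0$.

**Lemma 4.** *For $G\succ0$ and $s\le t$,*
$$\sum_{s\le i<t}h_i(G)\le C\Big(1+\sum_{s\le i<t}\zeta_i^\top G^{-1}\zeta_i\Big).$$

*Proof.* Solving $\sum_jf_j\phi_{i-j}=\zeta_i$ from time $s$ gives
$$\phi_i=\sum_{j=1}^m\gamma_j(i-s)\,\phi_{s-j}+\sum_{k=s}^i\gamma_0(i-k)\,\zeta_k,$$
where the scalar sequences $\gamma_j$ depend only on $f$ and decay geometrically. In the norm defined by $(S_i+G)^{-1}$, each $\phi_{s-j}$ has length at most one, and $\zeta_k$ has squared length at most $\zeta_k^\top G^{-1}\zeta_k$. Young's inequality completes the proof. ∎

**Lemma 5.** *Let $\xi_0,\dots,\xi_N\in\mathbb R^n$ be arbitrary. Put $V_t=I+\sum_{i<t}\xi_i\xi_i^\top$ and $k_t=\xi_t^\top V_t^{-1}\xi_t$. Suppose that $\Lambda\ge4n^2$ and*
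$$\|\xi_t\|^2\le\Lambda\max\{1,k_{t-m},\dots,k_t\}\qquad\text{for all }t\le N.$$
*Then at most $J\triangleq10n(2mn+1)$ times $t\le N$ satisfy $k_t>\Lambda$.*

*Proof.* Call $t$ *large* if $k_t>\Lambda$. Call a large time *primary* if $\max\{k_{t-m},\dots,k_t\}\le\Lambda^2k_t$.

At a primary time, $\|\xi_t\|^2\le\Lambda^3k_t$, so $\xi_t^\top(V_t+\Lambda^4I)^{-1}\xi_t\le k_t/\Lambda$. Apply Lemma 3 to $(\xi_t)$ with $G=0$ and $G'=\Lambda^4I$. Each primary time contributes at least $\log(\Lambda/2)$, and the total is at most $n\log(1+\Lambda^4)$. Hence there are at most $10n$ primary times.

Every other large time $t$ has a *parent* $t'\in[t-m,t)$, chosen to maximize $k_{t'}$. The parent is large, and
$$k_{t'}>\Lambda^2k_t,\qquad \|\xi_t\|^2\le\Lambda k_{t'}.$$
Suppose that we can pass to a parent $2n$ times in succession. Keeping every second time gives large times $t_0>t_1>\dots>t_n$ with
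$$\|\xi_{t_j}\|^2\le k_{t_i}/\Lambda\qquad\text{for }j<i .$$

Let $v_i=V_{t_i}^{-1}\xi_{t_i}/k_{t_i}$. Then $v_i^\top\xi_{t_i}=1$ and $\|v_i\|^2\le v_i^\top V_{t_i}v_i=1/k_{t_i}$. For $j<i$, the last display yields $(v_i^\top\xi_{t_j})^2\le1/\Lambda$. For $j>i$, the same bound follows from $\xi_{t_j}\xi_{t_j}^\top\preceq V_{t_i}$.

The $(n+1)\times(n+1)$ matrix $(v_i^\top\xi_{t_j})$ is therefore strictly diagonally dominant. This is impossible, since its rank is at most $n$. Thus every large time occurs at most $2mn$ steps after a primary time. ∎

**Lemma 6.** *There is a constant $L_0$ with the following property. Suppose that $L\ge L_0$ and, for all $t\le N$,*
$$\operatorname{tr}E_t\le L,\qquad\sum_{i\le t}\phi^0_i\phi_i^{0\top}\preceq LS_t.$$
*Then $h_t\le CL(1+\|\xi_t\|^2)$ for all $t\le N$, and at most $J$ times $t\le N$ satisfy $\|e_t\|^2>L^6$.*

*Proof.* Define $V_t$ and $k_t$ as in Lemma 5. By (10), $V_t\preceq CLS_t$ and $\zeta_t^0\zeta_t^{0\top}\preceq CLS_t$. From $\phi_t=\xi_t+\zeta^0_t-\sum_{j\ge1}f_j\phi_{t-j}$, we obtain
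$$h_t\le CL\max\{1,k_t\}.$$
Since $k_t\le\|\xi_t\|^2$, the first claim follows. By (6), $\|e_t\|^2\le CL^2\max\{1,k_t\}$. By (9), Lemma 5 applies with $\Lambda=L^3$ when $L_0$ is large. Whenever $k_t\le L^3$, we have $\|e_t\|^2\le CL^5\le L^6$. ∎

## Appendix B: Proof of Theorem 1

Given a threshold, call $t$ a *burst* if $\|e_t\|^2$ exceeds it. Call $t$ *disturbed* if one of $t-m,\dots,t$ is a burst. The maximal intervals of undisturbed times in $[0,N)$ are called *quiet*. If there are at most $J$ bursts, then $[0,N)$ consists of at most $J(m+1)$ disturbed times and at most $J+1$ quiet intervals. All statements below hold almost surely.

### Step 1: The clock is at most logarithmic

By Lemma 1, A₃, and $\tau_t\le t+1$, Lemma 6 applies with $L=N^2$ for large $N$. Use the threshold $N^{12}$. By (9), $\|\zeta_t\|^2\le CN^{12}$ on quiet intervals.

Take $G'=N^{13}I$. Lemma 4 on each quiet interval, together with $\chi\le1$ at disturbed times, gives $\sum_{t<N}\chi(h_t(G'))=O(1)$. Lemma 3 with $G=0$ now yields
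$$\tau_N=O(\log N). \tag{11}$$

### Step 2: The directions of $\psi$ are excited

Let $\mathcal G_t$ be the set of $i<t$ with $h_{i-m},\dots,h_i\le1$. At most $2\tau_t$ indices $i<t$ have $h_i>1$, so $\mathcal G_t$ omits only $O(\log t)$ indices. Lemma 1 and (9) give $\sum_{i\in\mathcal G_t}\|\xi_i\|^2\le C\tau_t$.

By (10) and A₃, for large $t$ and every $v\in\mathbb R^n$,
$$ct\|\Pi v\|^2\le\sum_{i\in\mathcal G_t}(v^\top\zeta_i^0)^2\le2\sum_{i<t}(v^\top\zeta_i)^2+C\tau_t\|v\|^2\le C\tau_t\,v^\top S_tv .$$
The first inequality holds because the omitted terms total $O(t^\kappa\log t)\|\Pi v\|^2$. After enlarging $C$,
$$(t+1)\Pi\preceq C\tau_tS_t\qquad\text{for all }t. \tag{12}$$
It follows that $\tau_t\to\infty$. Otherwise $\sum_t h_t<\infty$, so $\det S_t$ and hence $S_t$ would be bounded, contradicting (12).

### Step 3: Conditional costs on quiet intervals

Let $Q$ be the power of two with $Q\le\tau_N<2Q$. From now on, use the threshold $Q^7$. By Lemma 1, A₃, and (12), Lemma 6 applies with $L=CQ$. Thus, for large $N$, there are at most $J$ bursts before $N$.

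The times with $h_t\le1$ contribute $O(Q)$ to $\sum_{t<N}\|e_t\|^2$, and at most $4Q$ times have $h_t>1$. Together with (9) and Lemma 6, this gives
$$\sum_{t\text{ quiet}}\big(\|e_t\|^2+\|\xi_t\|^2\big)\le CQ^8,\qquad \max_{t\text{ quiet}}h_t\le CQ^8. \tag{13}$$

Let $[s,t)$ be a nonempty part of a quiet interval, and let $G\succeq0$ and $x\ge1$. We claim that
$$t\Pi\preceq x(S_s+G)\quad\Longrightarrow\quad\sum_{s\le i<t}\chi(h_i(G))\le n\log x+C\log Q. \tag{14}$$
To see this, take $G'=G+Q^8I+t\Pi$. By (13) and A₃,
$$\sum_{s\le i<t}\zeta_i^\top(G')^{-1}\zeta_i\le\frac2{Q^8}\sum_{s\le i<t}\|\xi_i\|^2+\frac2t\sum_{i<t}\|\zeta^0_i\|^2\le C .$$
Also, $S_s+G'\preceq(1+CQ^8+x)(S_s+G)$. Lemmas 3 and 4 prove (14).

### Step 4: The normalized estimation error is negligible

Fix $\eta\in(0,1)$ with $2\eta<(1-\eta)(r/2-1)$. We show that
$$\max_{t\le N}\operatorname{tr}E_t=O(\tau_N^{1-\eta}). \tag{15}$$

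For each deterministic power of two $Q$, put $\ell=Q^{1-\eta}$. Let $\mathcal S_Q$ consist of time $0$ and the stopping times $\sigma+i$, where $0\le i\le m+1$ and $\sigma$ is one of the first $J$ bursts for the threshold $Q^7$. For finite $s\in\mathcal S_Q$ and integers $j\ge0$, define the $\mathcal F_s$-measurable matrices
$$G_{s,j}=\frac{e^{j\ell}}{\operatorname{tr}(\Pi S_s^{-1})}\,\Pi .$$
Note that $G_{s,0}\preceq S_s$.

Apply Lemma 2, with $2n\ell$ in place of $\ell$, to all $s\in\mathcal S_Q$ and $j\le Q^{2\eta}$. The total failure probability is $O(Q^{2\eta}\ell^{1-r/2})$, which is summable over powers of two. By the Borel–Cantelli lemma, none of these failures occurs once $Q$ is large.

Now take $N$ large and $Q$ as in Step 3. Split $[0,N)$ into disturbed singletons and quiet intervals. Every piece $[s,s')$ starts in $\mathcal S_Q$. For each $t\in(s,s']$, we find $j\le Q^{2\eta}$ such that
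$$G_{s,j}\preceq S_t\qquad\text{and}\qquad\sum_{s\le i<t}\chi(h_i(G_{s,j}))\le2n\ell. \tag{16}$$

For a singleton, take $j=0$. For a quiet interval, take the largest $j$ with $G_{s,j}\preceq S_t$. All these matrices are multiples of $\Pi$, so maximality and (12) give $t\Pi\preceq CQe^\ell G_{s,j}$. Then (14) proves (16).

It remains to bound this $j$. The eigenvalues of $S_s^{-1}S_t$ are at least one, so
$$e^{j\ell}=\operatorname{tr}(S_s^{-1}G_{s,j})\le\operatorname{tr}(S_s^{-1}S_t)\le n\frac{\det S_t}{\det S_s}=n\prod_{s\le i<t}(1+h_i).$$
The inequality $\log(1+h)\le\chi(h)(1+\log(1+h))$ and (13) give $j\ell=O(Q\log Q)$. Hence $j\le Q^{2\eta}$ for large $Q$.

By (16), the corresponding $U_t$ of Lemma 2 is $O(\ell)$, and $S_t+G_{s,j}\preceq2S_t$. Therefore
$$\sqrt{\operatorname{tr}E_t}=\|S_t^{-1/2}M_t\|\le\sqrt{\operatorname{tr}E_s}+\sqrt{2U_t}\le\sqrt{\operatorname{tr}E_s}+C\sqrt\ell .$$
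The number of pieces is bounded, so (15) follows. Combining it with Lemma 1 gives, uniformly in $t\le N$,
$$\sum_{i<t}\frac{e_ie_i^\top}{1+h_i}=\tau_t\Omega+o(\tau_N). \tag{17}$$

### Step 5: The control errors excite the remaining directions

We show that, for large $N$,
$$v^\top S_Nv\ge c\,\tau_N\|v_2\|^2\qquad\text{for all }v=(v_1,v_2)\in\mathbb R^m\times\mathbb R^d. \tag{18}$$

Put $\delta=1/(4(J+1))$. Some quiet interval $[s,s')$ has $\tau_{s'}-\tau_s\ge3\delta Q$. Let $k$ be the first time with $\tau_k-\tau_s\ge\delta Q$. Then $k-s\ge\delta Q$ and $\tau_{s'}-\tau_k\ge\delta Q$.

By (12), $s'\Pi\preceq CQ(N/k)S_k$. Applying (14) on $[k,s')$ with $G=0$ gives $\delta Q\le n\log(N/k)+C\log Q$. Hence
$$N/k\ge e^{cQ}. \tag{19}$$

To prove (18), it suffices to consider $v$ with $\|v_2\|=1$ and $v^\top S_Nv\le Q$. All the following bounds are uniform over such $v$. By (12), $\|v_1\|^2\le CQ^2/N$. For $s\le t<k$, (2) gives $v^\top\phi_t=v_2^\top e_t+g_t+\varepsilon_t$, where
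$$g_t=v_1^\top F^{t-s}(\psi_s-\psi_s^0),\qquad \varepsilon_t=v_1^\top\Big(\psi_t^0+\sum_{s\le i<t}F^{t-1-i}He_i\Big).$$
By A₂, A₃, (13), and (19),
$$\sum_{s\le t<k}\varepsilon_t^2\le C\,\frac{Q^2}N\,(k+Q^8)=o(1).$$

The vector $\psi_s$ may be very large after a burst, so we bound $g_t$ indirectly. For $s\le t<s+m$,
$$|g_t|\le|v^\top\phi_t|+\|e_t\|+|\varepsilon_t|\le CQ^4 .$$
By the Cayley–Hamilton theorem, $\sum_jf_jg_{t-j}=0$ for $t\ge s+m$. Thus $|g_t|\le CQ^4\rho^{t-s}$ for a fixed $\rho<1$. With $s_1=s+\lceil\sqrt Q\rceil$, it follows that $\sum_{s_1\le t<k}g_t^2=o(1)$.

Using (17) at the times $s_1$ and $k$, we conclude that
$$v^\top S_Nv\ge\frac12\sum_{s_1\le t<k}(v_2^\top e_t)^2-o(1)\ge\frac12\lambda_{\min}(\Omega)\,\delta Q-o(Q).$$
This proves (18).

Averaging (12) and (18) gives
$$S_N\succeq c\operatorname{diag}\big((N/\tau_N)I_m,\ \tau_NI_d\big). \tag{20}$$
Since $E_N=(\Theta_N-\Theta)S_N(\Theta_N-\Theta)^\top$, relations (5), (11), (15), and (20) yield
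$$\|B_N(K-K_N)\|^2=O\Big(\frac{\log^2N}N\Big),\qquad\|B_NB^{-1}-I\|^2=O(\tau_N^{-\eta})\to0. \tag{21}$$
Hence $\Theta_N\to\Theta$. ∎

## Appendix C: Proof of Theorem 2

By (5) and (21), for large $t$,
$$\|e_t\|^2\le C\,\frac{\log^2t}t\,\|\psi_t\|^2. \tag{22}$$
By A₂, $\sum_{t<N}\|\psi_t-\psi_t^0\|^2\le CR_N$. Sum (22) from a sufficiently late time, and apply A₃ with summation by parts. This gives $R_N\le O(\log^3N)+R_N/2$, so $R_N=O(\log^3N)$.

Consequently,
$$N^{-1}\sum_{t<N}\psi_t\psi_t^\top\to\Psi,\qquad\|\psi_t\|^2=O(t^\kappa). \tag{23}$$
Stability follows from $y_{t+1}=e_t+w_{t+1}$ and $u_t=K\psi_t+B^{-1}e_t$.

By (22) and (23), $e_t\to0$. By (11) and (20),
$$h_t\le C\big(\tau_t\|\psi_t\|^2/t+\|e_t\|^2/\tau_t\big)\to0 .$$
Therefore $\tau_N\sim\sum_{t<N}\log(1+h_t)\sim\log\det S_N$. The lower bound (20) and the upper bound $S_N\preceq C\operatorname{diag}(NI_m,\ (\log N)^3I_d)$ give
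$$\log\det S_N=m\log N+O(\log\log N).$$
Thus $\tau_N\sim m\log N$. Since $h_t\to0$, the theorem follows from (17). ∎

## Appendix D: Proofs of Theorems 3 and 4

Let $k=\lfloor N/\log N\rfloor$. Theorem 2 gives $R_N-R_k=o(\log N)$. By (23) and the Cauchy–Schwarz inequality,
$$\sum_{t<N}\|\psi_t\|\,\|e_t\|\le C\sqrt{kR_k}+C\sqrt{N(R_N-R_k)}=o\big(\sqrt{N\log N}\big).$$
Put $\Delta_N=\operatorname{diag}(\sqrt N\,I_m,\ \sqrt{m\log N}\,I_d)$. Almost surely,
$$\Delta_N^{-1}S_N\Delta_N^{-1}\to\operatorname{diag}(\Psi,\Omega),\qquad\max_{t<N}\|\Delta_N^{-1}\phi_t\|\to0. \tag{24}$$

**Theorem 3.** Consider the square-integrable martingale differences
$$\mathbf 1\{\|\Delta_N^{-1}\phi_t\|\le1\}\,\Delta_N^{-1}\phi_tw_{t+1}^\top,\qquad t<N.$$
By (24), their conditional covariances sum to a deterministic limit, and the indicators are eventually all one. A₁ and (24) give the conditional Lyapunov condition of order $r$. The martingale central limit theorem [20, Corollary 3.1] and the Cramér–Wold device yield
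$$M_N^\top\Delta_N^{-1}\Rightarrow\Omega^{1/2}[Z_1\Psi^{1/2},\ Z_2\Omega^{1/2}].$$
Since $\Theta_N-\Theta=M_N^\top S_N^{-1}$, (24) gives
$$(\Theta_N-\Theta)\Delta_N\Rightarrow\Omega^{1/2}[Z_1\Psi^{-1/2},\ Z_2\Omega^{-1/2}].$$
The theorem follows from (5), $B_N\to B$, and the symmetry of $Z_1$. ∎

**Theorem 4.** The block $[S_t^{-1}]_{uu}$ in the original coordinates equals $B^\top X_tB$, where $X_t$ is the lower right block of $S_t^{-1}$ in the present coordinates. By (24), $(m\log t)X_t\to\Omega^{-1}$. Hence
$$\mathsf D_t\log t\to\frac1m\operatorname{tr}(\Omega)\operatorname{tr}(B^\top\Omega^{-1}B).$$
Each $\mathsf D_t$ is positive, so $T_\beta$ is finite and tends to infinity as $\beta\to0$. The claim follows from $\mathsf D_{T_\beta}\le\beta<\mathsf D_{T_\beta-1}$. ∎

## Appendix E: Verification for Section 5.1

Take $\psi_t=(y_t,\dots,y_{t-p+1},u_{t-1},\dots,u_{t-q+1})$. The identities $y_{t+1}=e_t+w_{t+1}$ and $u_t=K\psi_t+B^{-1}e_t$ give (2) with $\nu_t=Dw_t$, where $D$ embeds the first block. The matrix $F$ is block triangular with a nilpotent output block. Its nonzero eigenvalues are the reciprocals of the zeros of $\det b(z)$, so A₂ holds.

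For $\kappa\in(2/r,1)$, the Borel–Cantelli lemma gives $\|w_t\|^2=O(t^\kappa)$. Hence $\|\psi^0_t\|^2=O(t^\kappa)$. By A₂ and (8), the averages $\Psi_N=N^{-1}\sum_{t<N}\psi_t^0\psi_t^{0\top}$ are bounded and satisfy
$$\Psi_N=F\Psi_NF^\top+D\Omega D^\top+o(1).$$
They therefore converge to the stationary covariance $\Psi=\sum_{j\ge0}F^jD\Omega D^\top(F^\top)^j$.

In the scalar case, $v^\top\psi_t^0$ is obtained from the noise through the transfer function $\alpha(z)-z\gamma(z)a(z)/b(z)$. Here the entries of $v$ are the coefficients of polynomials $\alpha$ and $\gamma$ of degrees at most $p-1$ and $q-2$. If $v^\top\Psi v=0$, then $\alpha b=z\gamma a$.

Since $b$ and $za$ are coprime, $\gamma=b\pi$ and $\alpha=za\pi$ for some polynomial $\pi$. If $\pi\ne0$, the degree bounds force $a_p=b_q=0$, which is excluded. Thus $v=0$, and A₃ holds. ∎
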